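# Local versus Global Filtering in Functional Bipartite Ranking: a Distribution-Free Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Functional TreeRank algorithm of Clémençon and Depecker ranks random curves by means of a tree in which each node uses its own $N$ wavelet coefficients. Since a split is never revised, this freedom could do harm. We determine how much, without any assumption on the distribution. Let $E$ be the area above the ROC convex hull of all classifiers based on $N$ coefficients. It is at most the risk $1-\mathrm{AUC}$ of the best global filter, and can be quadratically smaller. We show that, when each node selects its filter by local weighted error, the tree has risk at most $2E$ at depth $\log_2\log_2(1/E)+O(1)$. This depth is optimal, and the factor $2$ cannot be lowered to $1.2$. We also find the worst-case excess risk up to a universal constant, for every value of $E$ and of the Bayes risk, and prove a finite-sample bound. Selection by second moments alone admits no constant-factor guarantee.

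## I. Introduction

In *functional bipartite ranking*, one orders random curves so that those with a positive label come first. The curves are usually reduced beforehand to a few coefficients. Clémençon and Depecker [1] proposed to perform this reduction *locally*, at each node of the tree grown by the TreeRank algorithm [2], on the grounds that different level sets of the regression function may call for different coefficients. Their experiments favour local filtering, but the bounds they prove concern a single global filter. This leaves a basic question: *can local filtering be worse than global filtering, and by how much?*

The difficulty is that a ranking tree is oriented. A curve sent to the wrong side of a split stays there, and the split with the smallest local error may make the costliest mistakes. The existing theory of TreeRank assumes that the candidate splits contain the level sets of the regression function (see [2] and [4, Theorem 1]), or approximate them ever more closely [3]. The population algorithm is then the chord method for approximating a convex curve, see [5]. These assumptions generally fail when only $N$ coefficients may be used. For classification trees, guarantees are known under a weak learning hypothesis [6], and for monotone targets under product distributions [7]. Our benchmark, the ROC convex hull, is due to Provost and Fawcett [8], who attain it by changing the classifier with the operating point. Omnipredictors [9] compete with a class under many losses at once, up to an additive error, by a different algorithm. To our knowledge, no constant-factor guarantee was known for TreeRank with a misspecified class of splits.

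This article provides one, for any class of splits and any distribution. Section II sets out the notation. Section III states the main results, and Section IV examines two other rules for selecting the local filter. Section V contains the examples behind the lower bounds. Proofs are given in the Appendix.

## II. Background

### A. Probabilistic Setup

Let $X$ be a random element of $\mathcal X\subset\mathcal L_2([0,1])$ with label $Y\in\{-1,+1\}$. Its laws given $Y=+1$ and $Y=-1$ are denoted by $G$ and $H$. The *risk* of a scoring function $s:\mathcal X\to\mathbb R$ is
$$R(s)=1-\mathrm{AUC}(s)=\mathbb P\{s(X^+)<s(X^-)\}+\tfrac12\mathbb P\{s(X^+)=s(X^-)\},$$
where $X^+\sim G$ and $X^-\sim H$ are independent. Its minimum is $R^*$. The *error point* of a set $S$ is $(H(S),G(S^c))$.

### B. Filters and Their Envelope

Let $\mathcal A$ be a class of measurable sets containing $\emptyset$ and $\mathcal X$. Its *envelope* is the least concave majorant of the points $(H(S),G(S))$, $S\in\mathcal A$. We write $E$ for the area of the unit square above the envelope. Then $R^*\le E\le 1/2$, and $E\le R(s)$ whenever the upper level sets of $s$ lie in $\mathcal A$.

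As in [1], the filter $\pi_I$ maps a curve to its wavelet coefficients with indices in $I$. Let $R_I$ be the least risk of a function of $\pi_I$. By the Neyman–Pearson lemma, $E=R_I$ when $\mathcal A=\sigma(\pi_I)$. Our main example is
$$\mathcal A_N=\bigcup_{\#I=N}\sigma(\pi_I),\qquad\text{for which}\qquad E\le R_{\rm glob}:=\inf_{\#I=N}R_I .$$
Its envelope uses the best filter at each operating point. The corresponding sets need not be nested.

### C. Greedy Ranking Trees

A ranking tree has root $\mathcal X$ and splits each cell $C$ into a left child $A$ and a right child $B$, possibly empty. The scoring function $s_D$ orders the cells of depth $D$ from left to right, leftmost on top. Put
$$T_C=G(C)H(C),\qquad a_C=\frac{H(A)}{H(C)},\qquad b_C=\frac{G(B)}{G(C)},\qquad \ell_C=a_C+b_C .$$
Cells with $T_C=0$ contribute nothing and are omitted from all sums. Sorting pairs according to the node that separates them gives
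$$R(s_D)=\sum_{\mathrm{depth}(C)<D}a_Cb_CT_C+\frac12\sum_{\mathrm{depth}(C)=D}T_C. \tag{1}$$
A direct computation gives
$$a_Cb_CT_C+\tfrac12(T_A+T_B)=\tfrac12\ell_CT_C. \tag{2}$$

The weighted misclassification risk minimized by TreeRank is $2\omega(1-\omega)\ell_C$, where $\omega=\mathbb P\{Y=+1\mid X\in C\}$. We therefore call a tree *$\mathcal A$-greedy* if, at every internal node,
$$\ell_C\le\inf_{S\in\mathcal A}\left\{\frac{H(C\cap S)}{H(C)}+\frac{G(C\setminus S)}{G(C)}\right\}. \tag{3}$$
It is *exact* if, in addition, each left child is of the form $C\cap S$ with $S\in\mathcal A$. An exact $\mathcal A_N$-greedy tree is thus the output of Functional TreeRank when each node picks the filter with the smallest weighted error. Since (3) implies $\ell_C\le1$, no split increases the risk.

## III. Local vs. Global Filtering

### A. A Constant-Factor Bound

The first result shows that irreversible errors do not pile up along the tree.

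**Theorem 1** (Envelope bound). *Let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon\ge E$, and set $d=\lceil\log_2\log_2(1/\varepsilon)\rceil$. For every $\mathcal A$-greedy tree and every $D\ge d$,*
$$R(s_D)\le\frac{65}{36}\,E+2\left(\frac35\right)^{D-d}\varepsilon .$$
*In particular, if $E>0$, then $R(s_D)\le2E$ for all $D\ge\lceil\log_2\log_2(1/E)\rceil+5$.*

Only $O(\log(1/E))$ classification problems have to be solved. No ranking tree can do with fewer leaves, up to a constant factor.

**Proposition 2** (Optimality of the depth). *There is a family of distributions, with one nonzero coefficient and $E=R^*\to0$ for $\mathcal A_N$, with the following property. For each $c\ge1$, a scoring function with risk at most $cE$ takes at least $c'\log(1/E)$ values, where $c'>0$ depends only on $c$.*

**Remark 1** (On the constant). In Section V-B, local filtering has a risk exceeding $R_{\rm glob}$, at all depths, by a factor arbitrarily close to $(1+\sqrt2)/2$. The best constant in Theorem 1 as $D\to\infty$ thus lies between $1.207$ and $1.806$. We do not determine it.

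**Remark 2** (Approximate splits). Suppose only that $\ell_C\le1$ and that $\ell_C$ is at most $\Gamma$ times the infimum in (3). Then Theorem 1 holds with $\Gamma^2E$ in place of $E$: replace $\psi_C$ by $\Gamma\psi_C$ in Appendix B.

### B. Bias vs. Excess Risk

Let $\Delta=E-R^*$ be the bias of the envelope. One might expect the excess risk of the tree to be of order $\Delta$. The correct order is
$$\Lambda=\sqrt{\Delta\cdot E\cdot\left(\tfrac12-R^*\right)} .$$

**Theorem 3** (Worst-case excess risk).

*(i) Every $\mathcal A$-greedy tree satisfies, for all $D\ge0$,*
$$R(s_D)-R^*\le258\,\Lambda+2^{-D-1}.$$

*(ii) Let $N\ge1$ and $\mathcal A=\mathcal A_N$. For any prescribed values $0\le R^*\le E\le1/2$, there exist a distribution having these values and an exact greedy tree such that $R(s_D)-R^*\ge\Lambda/2$ for all $D$.*

When $R^*=0$, the excess risk is linear in the bias. For fixed $R^*\in(0,1/2)$, its worst case is of order $\sqrt\Delta$. When $\Delta=0$, the tree converges to the Bayes risk without any smoothness of the optimal ROC curve.

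### C. Learning Rates

Theorem 1 also applies to empirical distributions. Suppose that $M$ coefficients are computed. Let $\mathcal A$ consist of the sets $\pi_I^{-1}(S)$, where $I$ ranges over their $N$-subsets and $S$ over a class of VC dimension $V$ containing $\emptyset$ and $\mathbb R^N$. We make the usual measurability assumptions.

**Theorem 4** (Oracle inequality). *Condition on the labels of an i.i.d. sample, and let $m\ge2$ be the size of the smaller class. Grow an exact $\mathcal A$-greedy tree for the empirical class distributions, to depth $D=\lceil\log_2\log_2m\rceil+5$. With probability at least $1-\delta$, its scoring function satisfies*
$$R(\widehat s_D)\le2E+c\,\frac{D\,(N\log M+V\log m)+\log(1/\delta)}{m},$$
*where $c$ is a universal constant.*

## IV. Selecting the Local Filter: Two Variants

In this section each cell is split optimally within $\sigma(\pi_I)$, and only the rule for choosing $I$ changes.

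### A. Selection by Second Moments

The rule of [1] keeps the $N$ coefficients with the largest second moments given $X\in C$. Let $I_0$ be its choice at the root, which is the global nonlinear filter of [1].

**Proposition 5.** *Under this rule, $R(s_D)\le\sqrt{R_{I_0}/2}$ for all $D\ge1$. For every $N$ and every value of $R_{I_0}$ in $(0,1/2)$, equality can hold for all $D\ge1$, even with $R_{I_0}=R^*$.*

A small change repairs this. At each node, also try the filter $I_0$ and keep the better of the two splits. The tree is then $\sigma(\pi_{I_0})$-greedy, and Theorem 1 improves $\sqrt{R_{I_0}/2}$ to $2R_{I_0}$.

### B. Selection by Local AUC

**Proposition 6.** *Suppose that each node picks, from a finite family of filters, one with the largest optimal AUC given $X\in C$. Then $R(s_D)\le\min_IR_I+2^{-D-1}$.*

This rule does no harm in the limit. However, it solves a ranking problem for every filter at every node, and its benchmark is the best single filter rather than the envelope.

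## V. Toy Examples

Each example is described by two variables $Z_1,Z_2\in\{0,1,2,3\}$. For $N=1$, they are the only nonzero coefficients of $X$. For general $N$, replace each $Z_i$ by a block of $N$ coefficients in $\{0,1,2,3\}$, drawn uniformly subject to having sum $Z_i$ modulo $4$, independently for the two blocks. A set of $N$ coefficients is then either a whole block or independent of $(Y,Z_1,Z_2)$. Hence $R^*$, $E$, $R_{\rm glob}$ and the root split of Section V-B do not depend on $N$.

### A. Local Filtering Can Square the Risk

Let $Z_1$ vanish on negatives and be Bernoulli$(1-\delta)$ on positives. Define $Z_2$ with the classes exchanged. The useful error points are $(0,\delta)$ and $(\delta,0)$. Thus $R_{\rm glob}=\delta/2$ and $E=\delta^2/2$, and Theorem 1 guarantees a risk of at most $4R_{\rm glob}^2$.

### B. Local Filtering Can Hurt

Let $0<\kappa<1$, $0<r\le t$ and $2t+\kappa r\le1$. Consider six atoms.

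| Atom | $Z_1$ | $Z_2$ | $H$ | $G$ |
|---|---|---|---|---|
| 1 | 0 | 1 | $0$ | $1-t-r$ |
| 2 | 1 | 1 | $0$ | $r$ |
| 3 | 1 | 0 | $2r$ | $r$ |
| 4 | 2 | 0 | $2(t-r)$ | $t-r$ |
| 5 | 3 | 1 | $\kappa r$ | $0$ |
| 6 | 3 | 0 | $1-2t-\kappa r$ | $0$ |

Only atoms 3 and 4 carry both labels, and $H=2G$ on them. Pairs within these two atoms contribute $t^2$ to the risk of every scoring function, and $R^*=t^2$.

The best ranking based on $Z_1$ has error points $(0,t+r)$, $(2r,t-r)$ and $(2t,0)$. The set $\{Z_2=1\}$ adds the vertex $(\kappa r,t)$ to their lower convex hull. Computing areas gives
$$R_{\rm glob}\le t^2+r^2,\qquad E=t^2+\kappa r^2 .$$
At the root, $\{Z_2=1\}$ has weighted error $\ell=t+\kappa r$, whereas every split based on $Z_1$ has $\ell\ge t+r$. Every exact greedy tree therefore starts with $\{Z_2=1\}$. This puts atom 5 above atoms 3 and 4 for good, so
$$R(s_D)\ge t^2+\kappa rt\qquad\text{for all }D. \tag{4}$$
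Taking $t=1/4$, $r=(\sqrt2-1)t$ and $\kappa\to1$ gives the ratio $(1+\sqrt2)/2$.

### C. Discussion

In the second example, the global filter $Z_1$ only confuses two small atoms with each other, at a cost of order $r^2$. The greedy split has a slightly smaller weighted error, but it misplaces a small atom relative to a large one, at a cost of order $rt$. This is the source of the square root in Theorem 3. As $r\to0$, the ratio of the excess risks of local and global filtering is unbounded, although the ratio of their risks is bounded by Theorem 1.

## VI. Conclusion

Local filtering can be worse than global filtering. When filters are selected by weighted error, it loses at most a factor $2$ in $1-\mathrm{AUC}$, even against the envelope of all filters, and its worst-case excess risk has the order given by Theorem 3. When they are selected by second moments alone, the risk can rise to the order of its square root, unless the global filter remains a candidate at each node. The exact constant in Theorem 1 remains open.

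## Appendix A: Risk Profiles

We express areas through support functions, a classical device of convex geometry (see [10] for the theory of complements of convex sets in a cone). Equip the Sobolev space $\mathbb W=W^{1,2}(\mathbb R)$ with
$$\langle f,g\rangle=\tfrac12\int(fg+f'g').$$
Integration by parts gives $\langle e^{-|\cdot-\theta|},g\rangle=g(\theta)$. In particular $|g(\theta)|\le\|g\|$.

Let $K\subset[0,\infty)^2$ meet both axes, and let $\overline K$ be the closed convex hull of $K+[0,\infty)^2$. The *profile* of $K$ is
$$f(\theta)=\inf_{(x,y)\in K}\,(xe^\theta+ye^{-\theta}).$$
Sums, minima and positive multiples of profiles are profiles.

**Lemma 7.** *Let $f$ be the profile of $K$, and let $g$ be another profile.*

*(a) $f\in\mathbb W$, and $\frac12\|f\|^2$ is the area of $[0,\infty)^2\setminus\overline K$.*

*(b) $f(\theta)\le e^{|\theta-\theta'|}f(\theta')$ and $\langle f,g\rangle\ge f(\theta)g(\theta)$ for all $\theta,\theta'$.*

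*(c) On profiles, the inner product is nondecreasing in each argument. If $f\le g$, then $\|g\|^2-\|f\|^2\ge\|g-f\|^2$.*

*Proof.* Let $y(x)$ be the lower boundary of $\overline K$. The function $\sigma=-y'$ is nonnegative, nonincreasing, integrable and of bounded support. Therefore
$$f(\theta)=\int_0^\infty\min\{e^\theta,\sigma(x)e^{-\theta}\}\,dx=\int_{\sigma>0}\sqrt{\sigma(x)}\;e^{-|\theta-\frac12\log\sigma(x)|}\,dx .$$
Thus $f$ is a mixture of the kernels $e^{-|\cdot-t|}$ with respect to a finite positive measure. It follows that $\|f\|^2=\iint\min\{\sigma(x),\sigma(x')\}\,dx\,dx'=2\int y$, which is (a). Both parts of (b) follow from the triangle inequality in the exponent. The representation also gives $\langle f,h\rangle\ge0$ for every nonnegative $h\in\mathbb W$. This implies (c), since $\|g\|^2-\|f\|^2=\|g-f\|^2+2\langle f,g-f\rangle$. ∎

For a measurable set $C$, define the profile
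$$\psi_C(\theta)=\inf_{S\in\mathcal A}\{e^\theta H(C\cap S)+e^{-\theta}G(C\setminus S)\}.$$
Define $\psi_C^*$ likewise with all measurable sets $S$, and $k_C$ with $S\in\{\emptyset,\mathcal X\}$. Then $\psi_C^*\le\psi_C\le k_C$, and Lemma 7(a) gives
$$\|\psi_{\mathcal X}\|^2=2E,\qquad\|\psi^*_{\mathcal X}\|^2=2R^*,\qquad\|k_C\|^2=T_C .$$
As functions of $C$, the profiles $\psi_C$ and $k_C$ are superadditive over disjoint sets, and $\psi_C^*$ is additive. In particular,
$$\sum_i\|\psi_{C_i}\|^2\le2E\qquad\text{for disjoint }C_i. \tag{5}$$

For a cell $C$, put $\theta_C=\frac12\log(G(C)/H(C))$, so that $k_C(\theta)=\sqrt{T_C}\,e^{-|\theta-\theta_C|}$. Its children satisfy
$$k_A(\theta_C)\le a_C\sqrt{T_C},\qquad k_B(\theta_C)\le b_C\sqrt{T_C}, \tag{6}$$
and condition (3) reads
$$\ell_C\sqrt{T_C}\le\psi_C(\theta_C). \tag{7}$$
Set $\tau=3/5$. An internal node is called *easy* if $\ell_C\le\tau$, and *hard* otherwise. When a single node is considered, we drop the subscript from $a,b,\ell,T$.

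## Appendix B: Proof of Theorem 1

The truncated profile $u_C=\min\{\psi_C,\tau k_C\}$ is again superadditive in $C$. Consider the potential
$$\Phi(C)=\tfrac58\|u_C\|^2+\tfrac5{18}\|\psi_C\|^2 .$$
By Lemma 7(c), $\Phi(\mathcal X)\le\frac{65}{36}E$.

*Hard nodes.* By (7) and the arithmetic–geometric mean inequality,
$$\Phi(C)\ge\left(\tfrac9{40}+\tfrac5{18}\ell^2\right)T\ge\tfrac12\ell T .$$
By (2), and since later splits do not increase the risk, $\Phi(C)$ bounds the contribution to (1) of the whole subtree rooted at $C$.

*Easy nodes.* By (6), we may write $u_A(\theta_C)=\lambda a\sqrt T$ and $u_B(\theta_C)=\mu b\sqrt T$ with $\lambda,\mu\in[0,\tau]$. By (7), $u_C(\theta_C)\ge(a+b)\sqrt T$. Lemma 7 gives
$$\begin{aligned}\|u_C\|^2&\ge\|u_A+u_B\|^2+\big((1-\lambda)a+(1-\mu)b\big)^2T\\&\ge\|u_A\|^2+\|u_B\|^2+\big(2\lambda\mu+4(1-\lambda)(1-\mu)\big)abT .\end{aligned}$$
Since $\langle\psi_A,\psi_B\rangle\ge\langle u_A,u_B\rangle$, we also have $\|\psi_C\|^2\ge\|\psi_A\|^2+\|\psi_B\|^2+2\lambda\mu\,abT$. Hence
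$$\Phi(C)-\Phi(A)-\Phi(B)\ge\left(\tfrac{65}{36}\lambda\mu+\tfrac52(1-\lambda)(1-\mu)\right)abT\ge abT .$$
Indeed, the bracket is affine in each variable, and its values at the corners of $[0,\tau]^2$ are $5/2$, $1$, $1$ and $21/20$.

*Summation.* Call a node *reached* if all its strict ancestors are easy. Telescoping over reached nodes in (1) yields
$$R(s_D)\le\Phi(\mathcal X)+\frac12\sum_{C\text{ reached, of depth }D}T_C .$$
Let $T^{(j)}$ be the sum of $T_C$ over all cells of depth $j$. By (2), $T_A+T_B\le\ell_CT_C$. Combining this with (7), (5) and the Cauchy–Schwarz inequality gives $T^{(j+1)}\le\sqrt{2\varepsilon T^{(j)}}$. As $T^{(0)}=1$, we obtain
$$T^{(d)}\le(2\varepsilon)^{1-2^{-d}}\le4\varepsilon .$$
The sum of $T_C$ over reached nodes shrinks by a factor $\tau$ at each level. At depth $D$ it is therefore at most $4\tau^{D-d}\varepsilon$, which proves the bound. The last assertion follows from $65/36+2(3/5)^5<1.97$. ∎

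## Appendix C: Proof of Theorem 3

### Upper bound

Define the nonnegative quantities
$$\rho_C=\tfrac12\big(T_C-\|\psi_C^*\|^2\big),\qquad\Delta_C=\tfrac12\big(\|\psi_C\|^2-\|\psi_C^*\|^2\big),\qquad\iota_C=abT-\langle\psi_A^*,\psi_B^*\rangle .$$
Here $\iota_C$ is the irreversible loss caused by the split. It is nonnegative because $\langle k_A,k_B\rangle=\min\{H(A)G(B),G(A)H(B)\}\le abT$. Write $\rho=\rho_{\mathcal X}=\frac12-R^*$. By (1) and the additivity of $\psi^*$,
$$R(s_D)-R^*=\sum_{\mathrm{depth}(C)<D}\iota_C+\sum_{\mathrm{depth}(C)=D}\rho_C. \tag{8}$$
Moreover $\Delta_A+\Delta_B\le\Delta_C$, because $\psi_C\ge\psi_A+\psi_B$ and $\langle\psi_A,\psi_B\rangle\ge\langle\psi_A^*,\psi_B^*\rangle$.

*Step 1: one node.* Write $\psi_A^*(\theta_C)=(a-v_1)\sqrt T$ and $\psi_B^*(\theta_C)=(b-v_2)\sqrt T$. Then $v_1,v_2\ge0$ by (6). With $v=v_1+v_2$, Lemma 7(b) gives
$$\iota_C\le(av_2+bv_1)T\le\ell vT .$$
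Let $g=\psi_{\mathcal X}-\psi^*_{\mathcal X}$. By superadditivity, $g\ge\psi_C-\psi_C^*$, so $v\sqrt T\le g(\theta_C)$ by (7). Thus
$$\iota_C\le w_C\,g(\theta_C),\qquad\text{where } w_C=\ell_C\sqrt{T_C}. \tag{9}$$

For a second bound, let $\overline K\subset\overline K{}^*$ be the convex sets associated with $\psi_C$ and $\psi_C^*$, with coordinates divided by $H(C)$ and $G(C)$. Suppose $v>0$ and put $h=1-\ell+v$. The set $\overline K{}^*$ contains a triangle with vertices $(0,1)$, $(1,0)$ and a point on the line $x+y=\ell-v$. Its area $h/2$ is at most $\rho_C/T$. The part of this triangle where $x+y<\ell$ misses $\overline K$, so its area $v^2/(2h)$ is at most $\Delta_C/T$. Multiplying these inequalities gives
$$\iota_C\le vT\le2\sqrt{\Delta_C\rho_C}, \tag{10}$$
which also holds when $v=0$.

Finally, (2) gives $\iota_C+\rho_A+\rho_B=\rho_C-\frac12(1-\ell)T$, and (7) gives $\rho_C-\Delta_C\le\frac12(1-\ell^2)T\le(1-\ell)T$. Hence
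$$\iota_C+\rho_A+\rho_B\le\tfrac12(\rho_C+\Delta_C)\le\rho_C. \tag{11}$$

*Step 2: one subtree.* Fix a node $C$. Let $\rho^{(j)}$ and $\iota^{(j)}$ be the sums of $\rho_{C'}$ and $\iota_{C'}$ over its descendants $C'$ lying $j$ levels below. By (11), (10) and the Cauchy–Schwarz inequality,
$$\rho^{(j)}\le\Delta_C+2^{-j}\rho_C,\qquad\iota^{(j)}\le2\sqrt{\Delta_C\rho^{(j)}}. \tag{12}$$
If $\Delta_C=0$, all the $\iota^{(j)}$ vanish. Otherwise, let $j_0$ be the least $j\ge0$ with $2^{-j}\rho_C\le\Delta_C$. For $j<j_0$ we have $\rho^{(j)}\le2^{1-j}\rho_C$. By (11), the levels $j\ge j_0$, if any, contribute at most $\rho^{(j_0)}\le2\Delta_C$ in total. As $\Delta_C\le\rho_C$,
$$\sum_j\iota^{(j)}\le\left(\frac{2\sqrt2}{1-2^{-1/2}}+2\right)\sqrt{\Delta_C\rho_C}\le12\sqrt{\Delta_C\rho_C}. \tag{13}$$

Apply this to the hard nodes that have no hard strict ancestor. They are disjoint, and satisfy $\rho_C\le T_C/2\le\|\psi_C\|^2/(2\tau^2)$. By (5), their subtrees contribute at most $20\sqrt{\Delta E}$ to $\sum\iota_C$.

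*Step 3: easy nodes.* Partition $\mathbb R$ into intervals $J$ of length $1/4$. Let $\mathcal F_J$ be the set of easy nodes with $\theta_C\in J$. Sort its members into generations according to their number of strict ancestors in $\mathcal F_J$.

The nodes of generation zero are disjoint. By (7), Lemma 7(b) and superadditivity, their weights $w_C$ sum to at most $e^{1/4}\inf_J\psi_{\mathcal X}$.

For $C\in\mathcal F_J$, its descendants $C'$ in the next generation are disjoint, and each lies in $A$ or in $B$. Hence, by (6),
$$\sum_{C'}w_{C'}\le\tau\sum_{C'}\sqrt{T_{C'}}\le\tau e^{1/4}\sum_{C'}k_{C'}(\theta_C)\le\tau e^{1/4}(k_A+k_B)(\theta_C)\le\tau e^{1/4}w_C .$$
Summing the geometric series gives $\sum_{C\in\mathcal F_J}w_C\le6\inf_J\psi_{\mathcal X}$.

Now $\sum_J(\inf_J\psi_{\mathcal X})^2\le4\int\psi_{\mathcal X}^2\le16E$. Also
$$\sup_Jg^2\le4\int_Jg^2+2\int_J|gg'|\le5\int_J(g^2+g'^2),$$
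so $\sum_J\sup_Jg^2\le10\|g\|^2\le20\Delta$ by Lemma 7(c). By (9) and the Cauchy–Schwarz inequality, the easy nodes contribute at most $6\sqrt{320\,\Delta E}\le108\sqrt{\Delta E}$.

*Step 4: conclusion.* Steps 2 and 3, together with (13) at the root, give
$$\sum_C\iota_C\le\min\big\{128\sqrt{\Delta E},\;12\sqrt{\Delta\rho}\big\}\le256\,\Lambda,$$
because $\max\{E,\rho\}\ge1/4$. By (12), the last sum in (8) is at most $\Delta+2^{-D-1}$. Since $\Delta\le\min\{E,\rho\}$, we have $\Delta\le2\Lambda$. This proves (i).

### Lower bound

*Case 1: $R^*\le4/25$ and $0<\Delta\le R^*/2$.* Use the example of Section V-B with $\kappa=1/2$, $t=\sqrt{R^*}$ and $r=\sqrt{2\Delta}$. By (4), the excess risk is at least $\sqrt{\Delta R^*/2}$. This exceeds $\Lambda/2$, since $\Lambda^2\le\frac34\Delta R^*$.

*Case 2: $R^*>4/25$ and $0<\Delta\le4\rho/17$.* Set $\gamma=50\rho/17<1$. Start from the same example with $\kappa=1/2$, $t=2/5$ and $r=\sqrt{2\Delta/\gamma}\le t$. Replace $(G,H)$ by
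$$\left(\tfrac{1+\gamma}2G+\tfrac{1-\gamma}2H,\;\;\tfrac{1-\gamma}2G+\tfrac{1+\gamma}2H\right).$$
On the ROC plane, this is a linear map that fixes the diagonal and has determinant $\gamma$. It multiplies $G(S)-H(S)$, $\frac12-R(s)$ and $\frac12-E$ by $\gamma$. The root split is therefore unchanged, and $R^*$ and $E$ take the prescribed values. The excess risk is at least $\gamma r/5\ge\frac25\sqrt{\Delta\rho}\ge\Lambda/2$.

*Case 3: all other values.* Here $\Delta=0$, or $E<3\Delta$, or $\rho<17\Delta/4$. In each situation $\Lambda\le2\Delta$. Let $Y$ be a uniform sign, and obtain $W$ by flipping it with probability $R^*$. Obtain $Z$ from $W$ by a further independent flip, so that $\mathbb P\{Z\ne Y\}=E$. The nonzero coefficients of $X$ are $Z$ and $N+1$ signs drawn uniformly subject to having product $W$.

The Bayes risk is $R^*$. Any $N$ of these signs are independent of $(Y,Z)$, so the area above the envelope is $E$. The tree that splits on $\{Z=1\}$ and then makes only trivial splits is exact and greedy. Its excess risk is at least $\Delta\ge\Lambda/2$. ∎

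## Appendix D: Proof of Theorem 4

By induction on the depth, each upper level set of $\widehat s_D$ has the form $S_1*(S_2*(\cdots*S_D))$, where $S_i\in\mathcal A$ and each $*$ is $\cap$ or $\cup$. Let $\mathcal B\supset\mathcal A$ consist of all such sets and their complements. By Sauer's lemma, its shatter coefficient satisfies
$$\Pi(n)\le\big(2M^N(n+1)^V\big)^D .$$

We use the Vapnik–Chervonenkis relative deviation inequalities [11, Theorem 5.1]. They state that, for $n$ independent draws from $P$, with probability at least $1-2\delta'$, every $L\in\mathcal B$ satisfies
$$|P(L)-\widehat P(L)|\le2\sqrt{\max\{P(L),\widehat P(L)\}\,\frac{\log\Pi(2n)+\log(4/\delta')}{n}} .$$
Apply them to $G$ and $H$ with $\delta'=\delta/4$, and put $q=301/300$. With probability at least $1-\delta$, we obtain
$$P(L)\le q\widehat P(L)+\zeta,\qquad\widehat P(L)\le qP(L)+\zeta\qquad(P\in\{G,H\},\ L\in\mathcal B),$$
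where $\zeta$ is a universal multiple of the fraction in the theorem.

Let $K$ be the set of error points of $\mathcal A$. On this event, the empirical version of $\overline K$ contains $q\overline K+(\zeta,\zeta)$, and its complement lies in the unit square. Hence $\widehat E\le q^2E+2\zeta$.

Next, let $(x_i,y_i)$ be the error points of the successive upper level sets of $\widehat s_D$, running from $(0,1)$ to $(1,0)$. Then
$$R(\widehat s_D)=\tfrac12\sum_i(x_{i+1}-x_i)(y_i+y_{i+1})=\tfrac12\sum_i(y_i-y_{i+1})(x_i+x_{i+1}).$$
The second equality holds for any two sequences with these endpoints. Use $y_i\le q\widehat y_i+\zeta$ in the first form, pass to the second form, and use $x_i\le q\widehat x_i+\zeta$. This gives $R(\widehat s_D)\le q^2\widehat R(\widehat s_D)+3\zeta$.

Finally, Theorem 1 for the empirical distributions gives $\widehat R(\widehat s_D)\le1.97\max\{\widehat E,1/m\}$. The result follows because $1.97\,q^4<2$. ∎

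## Appendix E: Proofs of Propositions 2, 5 and 6

*Proposition 2.* Let the coefficient $Z$ be uniform on $[0,1]$ under $H$. For small $\epsilon>0$, let $G\{Z>x\}=y(x)$, where
$$(x+\epsilon)(y(x)+\epsilon)=\epsilon(1+\epsilon).$$
The function $y$ is convex, so all error points lie on or above its graph. With $L=\log(1+1/\epsilon)$, we have $E=R^*$ and $E+\epsilon=\epsilon(1+\epsilon)L$.

Let $s$ take $\nu$ values, and let $(x_i,y_i)$, $0\le i\le\nu$, be the error points of its upper level sets. The trapezoid formula and Jensen's inequality give
$$R(s)+\epsilon\ge\epsilon(1+\epsilon)\sum_{i<\nu}\sinh\log\frac{x_{i+1}+\epsilon}{x_i+\epsilon}\ge(E+\epsilon)\,\frac{\sinh(L/\nu)}{L/\nu}.$$
Thus $R(s)\le cE$ bounds $L/\nu$ by a function of $c$. As $\epsilon\to0$, $L\sim\log(1/E)$. ∎

*Proposition 5.* At the root, (7) holds for $\mathcal A=\sigma(\pi_{I_0})$, so $\ell_{\mathcal X}^2\le2R_{I_0}$. Hence $R(s_D)\le\ell_{\mathcal X}/2\le\sqrt{R_{I_0}/2}$.

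For equality, let $Y$ be a uniform sign and $\delta\in(0,1)$. Let $Z=0$ with probability $\delta$, independently of $Y$, and $Z=Y$ otherwise. Let $Z'$ be independent of $(Y,Z)$ and uniform on $\{-z,z\}$, where
$$\frac{1-\delta}{1+\delta}<z^2<1-\delta .$$
Give $X$ exactly $N$ coefficients equal to $Z$ and $N$ equal to $Z'$, the others being zero. The root selects $Z$, and $R_{I_0}=R^*=\delta^2/2$.

The optimal root splits are $\{Z=1\}$ and $\{Z\ge0\}$, both with risk $\delta/2$. In the only child that carries both labels, the second moment of $Z$ is $(1-\delta)/(1+\delta)$. This child and all its descendants therefore select $Z'$, and the risk stays at $\delta/2$. ∎

*Proposition 6.* Let $\psi_C^I$ be the profile for the class $\sigma(\pi_I)$, and let $Q(C)=\min_I\frac12\|\psi_C^I\|^2$. The rule selects a minimizing $I$. Since the split is $\pi_I$-measurable, $\psi_C^I=\psi_A^I+\psi_B^I$.

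At $\theta_C$, the left side equals $(a+b)\sqrt T$. By (6), the two terms on the right must equal $a\sqrt T$ and $b\sqrt T$. Lemma 7 then gives
$$Q(C)\ge abT+Q(A)+Q(B),\qquad Q(C)\ge\tfrac12\ell^2T .$$
By (1) and (2),
$$R(s_D)-Q(\mathcal X)\le\sum_{\mathrm{depth}(C)=D}\left(\tfrac12T_C-Q(C)\right)\le\sum_{\mathrm{depth}(C)=D}(1-\ell_C)T_C=2\big(R(s_D)-R(s_{D+1})\big).$$
Hence $R(s_{D+1})-Q(\mathcal X)\le\frac12\big(R(s_D)-Q(\mathcal X)\big)$. Since $R(s_0)=1/2$ and $Q(\mathcal X)=\min_IR_I$, the claim follows. ∎
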